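# When Does a Single TARP Plot Certify a Posterior? Coverage Tests and Hotelling's Game

Claude

*Autonomous unpublished manuscript*

## Abstract

The TARP coverage test identifies the true posterior when it is passed for every rule assigning reference points to data. In practice it is run once, with one distribution of reference points and $N$ posterior samples per simulation. We determine when that single plot is a sufficient test. The answer comes from Hotelling's location game, played by $N+1$ firms whose customers are the reference points. If the true posterior is a symmetric Nash equilibrium for a strictly convex prize, every inaccurate estimator fails. If it is an equilibrium for no nonconstant prize, an estimator supported on finitely many points passes exactly. As a result, two posterior samples suffice in some models, while for Gaussian posteriors no finite number does, even with references drawn from the true posterior. With infinitely many samples, we prove that a passing estimator is at least as close to the posterior, in Kullback–Leibler divergence, as the reference distribution is.

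## 1 Introduction

Learned posterior estimators are usually validated on simulations, through ranks (Talts et al., 2018) or expected coverage (Hermans et al., 2021). The TARP test of Lemos et al. (2023, henceforth L23) needs only samples. It draws a reference point and counts how many samples from the estimator lie closer to it than the true parameter does. L23 show that correct expected coverage, at all levels and for all data-dependent choices of reference point, forces the estimator to be accurate. Their algorithm, however, pools the counts from one reference distribution into one plot, and uses finitely many posterior samples.

Other guarantees of this kind also need many tests, or a test adapted to the estimator. Modrák et al. (2023) show that ranking by the ratio of the true to the estimated density exposes any error. Saad et al. (2019) give a related result for discrete distributions, again with an ordering that depends on both distributions. Chen et al. (2025) train the reference rule against the estimator. Closest to our work, Remy et al. (2026) observe that errors can cancel under a single rule or under pooling. They restore sufficiency by testing an infinite family of rules separately.

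We ask what the one pooled plot proves, when its reference distribution is fixed before the estimator is chosen. Is there any reference distribution for which errors cannot cancel?

Our main contribution is to show that such distributions exist, and to characterize them through a location game (Theorems 1–3). With unlimited posterior samples, we also obtain a guarantee that holds for every reference distribution (Theorem 4).

The game is due to Hotelling (1929), and versions with rank-dependent prizes appear in Cox (1987). Its mixed equilibria were studied by Shaked (1982), Osborne & Pitchik (1986) and Ewerhart (2015). Anantharam & Baccelli (2020) exploit concavity of the payoff in a Poisson version. We know of no earlier link between these games and the sufficiency of a coverage test.

We set up the game in §2, prove the main results in §3, work through examples in §4, and conclude in §5.

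## 2 Formalism

### 2.1 Notation

Parameters lie in a closed set $\Theta\subset\mathbb R^n$, data $x$ lie in a Euclidean space, and distances are Euclidean. There are three Markov kernels:

- the posterior $p_x$ on $\Theta$, assumed to have no atoms;
- the reference distribution $r_x$, assumed to have a Lebesgue density $r(\cdot|x)$ on $\mathbb R^n$;
- the estimator $q_x$ on $\Theta$, which is arbitrary.

The estimator is **accurate** if $q_x=p_x$ for almost every $x$.

One simulation draws $x$ and then, independently given $x$, the true parameter $\theta^*\sim p_x$, a reference point $c\sim r_x$, and samples $\theta_1,\dots,\theta_N\sim q_x$. It records
$$K=\#\{j:\ |\theta_j-c|<|\theta^*-c|\}.$$
Algorithm 2 of L23 plots the distribution function of $K/N$. All our statements concern the exact law of $K$, that is, the limit of many simulations.

**Definition 1.** An estimator **passes** the test $(r,N)$ if $K$ is uniform on $\{0,\dots,N\}$. The test is **sufficient** if only accurate estimators pass.

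We write
$$F_q(\theta,c,x)=q_x\{\theta':|\theta'-c|<|\theta-c|\},\qquad f_q=F_q(\theta^*,c,x).$$
Given $(x,c,\theta^*)$, the count $K$ is binomial with parameters $N$ and $f_q$. Note that $f_q$ is linear in $q$.

**Lemma 1.** For every estimator, $|\theta_j-c|\ne|\theta^*-c|$ almost surely. For each $x$ and Lebesgue-almost every $c$, the law of $|\theta^*-c|$ under $p_x$ has no atoms. For such $(x,c)$, the function $F_p(\cdot,c,x)$ is continuous and $f_p$ is conditionally uniform on $[0,1]$.

**Proof.** Since $p_x$ has no atoms, $\theta^*\ne\theta_j$ almost surely. The points $c$ equidistant from two distinct points form a Lebesgue-null set, which gives the first claim. Taking $q=p$ and applying Fubini's theorem, for almost every $c$ two independent copies of $|\theta^*-c|$ are almost surely different. Their law is therefore atomless, and the remaining claims follow. ∎

### 2.2 The location game

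Fix $x$. Each of $N+1$ firms chooses a location in $\Theta$. A customer $c\sim r_x$ pays $w_k\in\mathbb R$ to the firm that has exactly $k$ rivals closer to $c$. Hotelling's game is $w=(1,0,\dots,0)$. We identify $w$ with the polynomial
$$\psi(t)=\sum_{k=0}^N w_k\binom Nk t^k(1-t)^{N-k},$$
which we call the **prize**. Every polynomial of degree at most $N$ is a prize. A firm's fair share is
$$\bar\psi=\int_0^1\psi(t)\,dt=\frac1{N+1}\sum_k w_k .$$

If $N$ firms draw their locations independently from $p_x$, then ties have probability zero, and a firm at $\theta$ earns
$$\pi_\psi(\theta|x)=\int\psi\big(F_p(\theta,c,x)\big)\,r_x(dc).$$
By Lemma 1, this payoff is continuous in $\theta$ and has mean $\bar\psi$ under $p_x$.

**Definition 2.** We call $\psi$ an **equilibrium prize** if, for almost every $x$,
$$\pi_\psi(\theta|x)\le\bar\psi\quad\text{for all }\theta\in\Theta .$$

This says that sampling from the posterior is a symmetric Nash equilibrium, with the same prize for almost all data. By continuity, equality then holds on the support of $p_x$.

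### 2.3 Coverage as a payoff

A TARP simulation is one round of this game, in which one firm plays $p_x$ and the others play $q_x$. The **advantage** of the first firm is
$$A_\psi(q)=\mathbb E[w_K]-\bar\psi=\mathbb E[\psi(f_q)]-\bar\psi .$$
An estimator passes exactly when $A_\psi(q)=0$ for every prize.

We compare this with the opposite situation, in which one firm plays $q_x$ and the others play $p_x$. The deviating firm loses
$$L_\psi(q)=\bar\psi-\mathbb E_x\int\pi_\psi(\theta|x)\,q_x(d\theta).$$

**Lemma 2.** For every prize and every estimator,
$$A_\psi(q)=L_\psi(q)+\mathbb E\big[\psi(f_q)-\psi(f_p)-\psi'(f_p)(f_q-f_p)\big].\tag{1}$$
Moreover, $\psi$ is an equilibrium prize if and only if $L_\psi(q)\ge0$ for all $q$.

**Proof.** Fix $(x,c)$ as in Lemma 1. For each $\theta$, the events $\{|\theta^*-c|>|\theta-c|\}$ and $\{f_p>F_p(\theta,c,x)\}$ differ by a null set, because $f_p$ is uniform. Hence
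$$\mathbb E[\psi'(f_p)f_q\mid x,c]=\int q_x(d\theta)\int_{F_p(\theta,c,x)}^1\psi'(t)\,dt=\psi(1)-\int\psi\big(F_p(\theta,c,x)\big)\,q_x(d\theta).$$
Subtracting the case $q=p$ and averaging gives $\mathbb E[\psi'(f_p)(f_q-f_p)]=L_\psi(q)$. Since $\mathbb E[\psi(f_p)]=\bar\psi$, this proves (1).

An equilibrium prize clearly has $L_\psi\ge0$. Conversely, suppose $L_\psi\ge0$, and let $z_1,z_2,\dots$ be dense in $\Theta$. Take $q_x=\delta_{z_j}$ when $\pi_\psi(z_j|x)>\bar\psi$, and $q_x=p_x$ otherwise. Then $L_\psi(q)\ge0$ forces $\pi_\psi(z_j|x)\le\bar\psi$ almost surely. This holds for each $j$, and continuity extends it to $\Theta$. ∎

**Lemma 3.** If $f_q=f_p$ almost surely, then $q$ is accurate.

**Proof.** For given $(x,c)$, let $P(t)$ and $Q(t)$ be the masses that $p_x$ and $q_x$ give to the open ball of radius $t$ about $c$. For almost every $(x,c)$, the function $P$ is continuous and $P=Q$ on a set $T$ of full $dP$-measure. Then $P(T)$ is dense in $[0,1]$, so monotonicity gives $P=Q$ everywhere.

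Thus, for almost every $x$, the function
$$c\mapsto\int e^{-|\theta-c|^2}\,(p_x-q_x)(d\theta)$$
vanishes on a set of positive Lebesgue measure. It is real-analytic, so it vanishes identically. Taking Fourier transforms gives $p_x=q_x$. ∎

## 3 Our criterion

### 3.1 Equilibria prevent cancellation

**Theorem 1.** Let the prize $\psi$ be strictly convex on $[0,1]$. Then $\psi$ is an equilibrium prize if and only if $A_\psi(q)>0$ for every inaccurate estimator. In that case the test $(r,N)$ is sufficient.

**Proof.** For an equilibrium prize, both terms on the right of (1) are nonnegative. By strict convexity, the second vanishes only if $f_q=f_p$ almost surely, and then $q$ is accurate by Lemma 3.

Conversely, suppose $A_\psi\ge0$ for all estimators. By (1),
$$0\le A_\psi\big((1-\varepsilon)p+\varepsilon q\big)=\varepsilon L_\psi(q)+O(\varepsilon^2).$$
So $L_\psi(q)\ge0$ for every $q$, and Lemma 2 applies. ∎

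Hotelling's prize $(1-t)^N$ is strictly convex for $N\ge2$. The posterior is therefore an equilibrium of Hotelling's game exactly when every inaccurate estimator overfills the first bin of the histogram, meaning $\mathbb P(K=0)>1/(N+1)$.

**Remark 1.** Approximate equilibria give approximate guarantees. Take $N\ge2$ and $\psi(t)=(t-b)^2$ with any real $b$. By (1), every passing estimator satisfies
$$\mathbb E\big[(f_q-f_p)^2\big]\le\mathbb E_x\Big[\sup_{\theta\in\Theta}\pi_\psi(\theta|x)-\bar\psi\Big].$$
The left side is a variant of the ball divergence of Pan et al. (2018). The right side is the most that a firm can gain by deviating.

### 3.2 Without an equilibrium, wrong estimators pass

We call an estimator **finite** if all the $q_x$ are supported on one finite set. Such an estimator is singular to the posterior for every $x$. The next proof follows the fixed-point approach to multiplier rules (Halkin, 1974).

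**Lemma 4.** Let $\mathcal V\neq\{0\}$ be a linear space of prizes in which no nonzero element is an equilibrium prize. Then some finite estimator has $A_\psi=0$ for all $\psi\in\mathcal V$.

**Proof.** Choose a basis $\psi_1,\dots,\psi_d$ of $\mathcal V$, and collect the values $A_{\psi_i}(q)$ and $L_{\psi_i}(q)$ into vectors $A(q),L(q)\in\mathbb R^d$. The range of $L$ is convex and contains $L(p)=0$. If $0$ were not an interior point, a supporting hyperplane would give a nonzero $\psi\in\mathcal V$ with $L_\psi\ge0$. Lemma 2 rules this out. So there are $\delta>0$ and estimators $q^{i,\pm}$ with $L(q^{i,\pm})=\pm\delta e_i$.

For $s\in\mathbb R^d$ with $|s|_1\le1$, define
$$q^s=(1-|s|_1)\,p+\sum_{i=1}^d\big(s_i^+q^{i,+}+s_i^-q^{i,-}\big),$$
where $s_i^\pm$ are the positive and negative parts of $s_i$. Then $L(q^s)=\delta s$ and $|f_{q^s}-f_p|\le|s|_1$. By (1), there is a constant $C$ with
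$$|A(q^s)-\delta s|_1\le C|s|_1^2 .\tag{2}$$
Fix $\varepsilon\in(0,1]$ with $C\varepsilon\le\delta/2$.

Next we discretize. Let $z_1,z_2,\dots$ be dense in $\Theta$, and let $T_k\theta$ be the first nearest point to $\theta$ among $z_1,\dots,z_k$. Write $T_kq$ for the estimator that applies $T_k$ to each sample of $q$.

We have $T_k\theta\to\theta$, and ties have probability zero by Lemma 1. So for any fixed estimator, the probability that $T_k$ changes the comparison of a sample with $\theta^*$ tends to zero. All the $q^s$ are mixtures of the same $2d+1$ estimators, so this convergence is uniform in $s$. A union bound over the $N$ samples gives, for large $k$,
$$\sup_{|s|_1\le1}|A(T_kq^s)-A(q^s)|_1\le\delta\varepsilon/2 .\tag{3}$$

By (2) and (3), the continuous map $s\mapsto s-A(T_kq^s)/\delta$ sends the ball $\{|s|_1\le\varepsilon\}$ into itself. Brouwer's theorem gives a fixed point, and there $A(T_kq^s)=0$. ∎

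**Theorem 2.** Suppose every equilibrium prize of degree at most $N$ is constant. Then a finite estimator passes the test $(r,N)$. If $\Theta=\mathbb R^n$, then for each $\eta>0$ there is also a passing estimator for which every $q_x$ is a finite Gaussian mixture and $\mathbb E_x\,\mathrm{TV}(p_x,q_x)>1-\eta$.

**Proof.** For the first claim, apply Lemma 4 to $\mathcal V=\operatorname{span}\{t,\dots,t^N\}$.

For the second, note that $\theta^*$ has no atoms. So we can choose $\rho_k>0$ such that the $\rho_k$-neighborhood $B_k$ of $\{z_1,\dots,z_k\}$ has $\mathbb P(\theta^*\in B_k)<\eta/2$. Let $\xi$ be standard Gaussian noise, and choose positive $\sigma_k\to0$ with $\mathbb P(|\sigma_k\xi|\ge\rho_k)<\eta/2$.

In the proof of Lemma 4, replace $T_k\theta$ by $T_k\theta+\sigma_k\xi$, with independent noise for each sample. This still converges to $\theta$, so the proof is unchanged. The resulting estimator has $\mathbb E_x[q_x(B_k)-p_x(B_k)]>1-\eta$. ∎

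For one or two samples, these results give an explicit answer.

**Corollary 1.**

(a) The test $(r,1)$ is never sufficient.

(b) Suppose $p_x$ has support $\Theta$ for almost every $x$. Then $(r,2)$ is sufficient if and only if $(t-b)^2$ is an equilibrium prize for some real $b$.

**Proof.** (a) If neither $t$ nor $-t$ is an equilibrium prize, use Theorem 2. Otherwise, (1) shows that every estimator with $q_x$ carried by the support of $p_x$ passes. Reweighting $p_x$ by an injective Borel function $\Theta\to[1,2]$ gives an inaccurate one.

(b) With full support, $\psi$ is an equilibrium prize exactly when $\pi_\psi(\cdot|x)\equiv\bar\psi$ almost surely. So the equilibrium prizes form a linear space $W$ containing the constants.

If $W$ contains a polynomial of degree two, it contains some $(t-b)^2$, and Theorem 1 gives sufficiency. If $W$ contains only constants, Theorem 2 gives insufficiency. Otherwise $W=\operatorname{span}\{1,t\}$. Then (1) gives $A_t(q)=0$ for all $q$, and Lemma 4 with $\mathcal V=\operatorname{span}\{t^2\}$ produces a finite estimator that passes. ∎

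### 3.3 An exact criterion for every $N$

For continuous data, the mechanism of Theorem 1 is the only possible one, up to tie-breaking. A test is sufficient only if all errors push the histogram to the same side.

**Theorem 3.** Suppose the law of $x$ has no atoms. Then $(r,N)$ is sufficient if and only if there are prizes $\psi_1,\dots,\psi_k$, with $k\le N$, such that for every inaccurate $q$ the vector
$$\big(A_{\psi_1}(q),\dots,A_{\psi_k}(q)\big)$$
is nonzero and its first nonzero entry is positive.

**Proof.** The condition clearly implies sufficiency. For the converse we use Lyapunov's convexity theorem in the following form. If $h$ is an integrable $\mathbb R^d$-valued function on an atomless probability space and $\lambda\in[0,1]$, then some event $E$ has $\mathbb E[h\mathbf 1_E]=\lambda\mathbb E[h]$.

Let $a_x(q)\in\mathbb R^N$ have entries $\mathbb E[f_q^{\,j}\mid x]-1/(j+1)$ for $1\le j\le N$, and put $A(q)=\mathbb E_x[a_x(q)]$. The vector $a_x(q)$ depends on $q$ only through $q_x$, and $a_x(p)=0$. To *patch* two estimators means to use one on a measurable set of data and the other elsewhere.

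Let $\mathcal Q$ be a class that contains $p$ and is closed under patching. By Lyapunov's theorem, $A(\mathcal Q)$ is convex. Suppose the test is sufficient and $\mathcal Q$ contains an inaccurate $q$. We claim that $0$ is not in the relative interior of $A(\mathcal Q)$.

If it were, there would be $q'\in\mathcal Q$ and $\lambda\in(0,1)$ with $\lambda A(q)+(1-\lambda)A(q')=0$. Apply Lyapunov's theorem to
$$h(x)=\big(a_x(q),\ a_x(q'),\ \mathbf 1\{q_x\ne p_x\}\big).$$
Using $q$ on the resulting set $E$ and $q'$ elsewhere gives an inaccurate estimator that passes, a contradiction.

Hence some prize $\psi$ has $A_\psi\ge0$ on $\mathcal Q$ without vanishing identically there. Patching with $p$ shows that each member of $\mathcal Q$ has nonnegative conditional advantage at almost every $x$. So
$$\mathcal Q'=\{q\in\mathcal Q:A_\psi(q)=0\}$$
consists of the members whose conditional advantage vanishes almost surely. It contains $p$, is closed under patching, and has $\dim A(\mathcal Q')<\dim A(\mathcal Q)$.

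Start from the class of all estimators and repeat. After at most $N$ steps only accurate estimators remain, and the prizes chosen along the way have the required property. ∎

### 3.4 Unlimited posterior samples

An estimator passes for every $N$ exactly when $f_q$ has the moments of the uniform law. Equivalently, its expected coverage curve $m\mapsto\mathbb P(f_q<m)$ is the diagonal. We now show that this always certifies something.

In this subsection $p_x$ has a density $p(\cdot|x)$, and $q(\cdot|x)$ denotes the density of the absolutely continuous part of $q_x$. We use $0/0=0$ and write $\mathrm{KL}(p\|q)=\mathbb E_x\,\mathrm{KL}(p_x\|q_x)$.

**Theorem 4.** Let $S=\liminf_{m\downarrow0}\mathbb P(f_q<m)/m$ be the lower slope of the coverage curve at the origin. Then
$$\mathbb E\left[\frac{r(\theta^*|x)}{q(\theta^*|x)}\right]\le S.\tag{4}$$
If $S$ and $\mathrm{KL}(p\|r)$ are finite, then $\mathrm{KL}(p\|q)\le\mathrm{KL}(p\|r)+\log S$. In particular, an estimator with a diagonal coverage curve satisfies
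$$\mathrm{KL}(p\|q)\le\mathrm{KL}(p\|r).$$

**Proof.** Fix $x$, and let $v_\rho$ be the volume of a ball of radius $\rho$. By Lebesgue's differentiation theorem for measures, for almost every $c$,
$$\frac{p_x(B(c,\rho))}{v_\rho}\to p(c|x),\qquad\frac{q_x(B(c,\rho))}{v_\rho}\to q(c|x)<\infty\qquad(\rho\to0).$$
Take $\lambda>q(c|x)$ and define $\rho$ by $\lambda v_\rho=m$. For small $m$ we have $q_x(B(c,\rho))<m$, so $\theta^*\in B(c,\rho)$ implies $f_q<m$. Therefore
$$\liminf_{m\downarrow0}\frac{\mathbb P(f_q<m\mid x,c)}m\ge\frac{p(c|x)}\lambda .$$
Let $\lambda\downarrow q(c|x)$ and apply Fatou's lemma in $(x,c)$. This gives
$$S\ge\mathbb E_x\int\frac{r(c|x)\,p(c|x)}{q(c|x)}\,dc,$$
which is (4).

If $\mathrm{KL}(p\|r)$ is finite, then $r(\theta^*|x)>0$ almost surely. If $S$ is also finite, (4) gives $q(\theta^*|x)>0$ almost surely. By Jensen's inequality,
$$\mathrm{KL}(p\|q)=\mathrm{KL}(p\|r)+\mathbb E\log\frac{r(\theta^*|x)}{q(\theta^*|x)}\le\mathrm{KL}(p\|r)+\log S.\qquad∎$$

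With $S=1$, (4) has the form of the numeraire inequality of Larsson et al. (2025). It tells us how to choose reference points: to certify that an estimator is at least as good as a competitor, draw them from the competitor. Neither density needs to be evaluated.

**Corollary 2.**

(a) If $r=p$, the coverage curve is diagonal if and only if $q$ is accurate.

(b) Suppose $(\theta,x)$ has a joint density. Run the test on pairs, with one simulation as the truth, an independent simulation as the reference point, and samples $(\theta_j,x_j)$ made from fresh data $x_j$ and $\theta_j\sim q_{x_j}$. The resulting curve is diagonal if and only if $q$ is accurate.

(c) Suppose the curve is diagonal for every reference density that does not depend on $x$. Let $p(\theta)$ be the prior density. Then $\{\theta:q(\theta|x)>\alpha\,p(\theta)\}$ has frequentist coverage at least $1-\alpha$ for prior-almost every $\theta$.

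**Proof.** Part (a) follows from Lemma 1 and Theorem 4. Part (b) is (a) applied with parameter $(\theta,x)$ and no data.

For (c), inequality (4) for all $r$ gives $\mathbb E_x[p(\theta|x)/q(\theta|x)]\le1$ for almost every $\theta$. By Bayes' rule, $\mathbb E_{x|\theta}[p(\theta)/q(\theta|x)]\le1$ for prior-almost every $\theta$. Markov's inequality finishes the proof. ∎

The test in (b) needs no knowledge of the posterior. It is a relative of the nearest-neighbor and distance-rank two-sample tests of Henze (1988) and Hall & Tajvidi (2002), and the small-ball limit used for (4) is familiar from the former. For exact posteriors, the sets in (c) are the known prior–posterior ratio sets (Waudby-Smith & Ramdas, 2020).

## 4 Examples

### 4.1 Uniform toy model

Let $\Theta=\mathbb R$, and suppose $p_x$ is uniform on an interval $I(x)$. This happens for a uniform prior with additive uniform noise.

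**Proposition 1.** Fix $a\ge0$. Let $r_x$ be uniform on the interval with the same center as $I(x)$ and $1+2a$ times its length. Then $(r,N)$ is sufficient for every $N\ge2$.

**Proof.** By Theorem 1, it is enough to show that $\psi(t)=t^2-\beta t$ is an equilibrium prize for $\beta=4(1+a)/3$. After rescaling, $I(x)=[0,1]$ and $r_x$ is uniform on $[-a,1+a]$.

For $\theta\in[0,1]$ and $c<\theta$ we have $F_p=\min\{\theta,2(\theta-c)\}$, and the case $c>\theta$ is symmetric. Hence $(1+2a)\pi_\psi(\theta)=h(\theta)+h(1-\theta)$, where
$$h(\theta)=\Big(a+\frac\theta2\Big)\psi(\theta)+\frac12\int_0^\theta\psi(t)\,dt=\frac23\theta^3-\theta^2-a\beta\theta .$$
The sum $h(\theta)+h(1-\theta)=-\frac13-a\beta$ is constant, so $\pi_\psi=\bar\psi$ on $[0,1]$.

For $\theta\ge1$ we have $F_p=[1+\theta-2c]$, where $[\,\cdot\,]$ denotes truncation to $[0,1]$. With $u=[\theta-1-2a]$,
$$2(1+2a)\,\pi_\psi'(\theta)=\psi(1)-\psi(u)=(1-u)(1+u-\beta).$$
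This can change sign only from negative to positive. So on $[1,\infty)$ the payoff is at most the larger of $\pi_\psi(1)=\bar\psi$ and its limit $\psi(1)=\bar\psi-2a/3$. The case $\theta\le0$ is symmetric. ∎

For $a=1/2$ this is Shaked's (1982) three-firm equilibrium. For $a=0$ the references come from the posterior itself. With $N=2$, every inaccurate estimator then satisfies
$$4\,\mathbb P(K=0)-2\,\mathbb P(K=1)+\mathbb P(K=2)>1,$$
whereas an accurate one gives exactly $1$.

### 4.2 Gaussian models

For Gaussian posteriors the outcome is the opposite. The obstruction involves only the support of the posterior and the tails of the reference distribution.

**Theorem 5.** Let $\Theta=\mathbb R^n$. Suppose that, for $x$ in a set of positive probability, $p_x$ has full support and $\int e^{\lambda|c|}\,r_x(dc)<\infty$ for every $\lambda>0$. Then every equilibrium prize is constant, so the conclusions of Theorem 2 hold for every $N$.

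**Proof.** Suppose $\psi$ is a nonconstant equilibrium prize. Fix an $x$ in the given set with $\pi_\psi(\cdot|x)\equiv\bar\psi$, and drop it from the notation. Put $V(\theta,c)=1-F_p(\theta,c)$.

For each $c$, we have $V\to0$ as $|\theta|\to\infty$. Dominated convergence then gives $\bar\psi=\psi(1)$. With $\varphi(v)=\psi(1-v)-\psi(1)$, it follows that
$$\int\varphi\big(V(\theta,c)\big)\,r(dc)=0\quad\text{for all }\theta.\tag{5}$$
The polynomial $\varphi$ is nonzero and vanishes at $0$. Changing its sign if necessary, we may assume $\varphi>0$ on $(0,\delta]$ for some $\delta\in(0,1)$.

Choose $M>0$ with $p\{|\theta'|\ge M\}\le\delta$, and set
$$\delta'=\inf_{|u|=1}p\{\theta'\cdot u<-(M+1)\}\le\delta .$$
The probability here is positive and lower semicontinuous in $u$, so $\delta'>0$. Let $g(\theta,c)=|\theta-c|-|c|$. We use two facts.

- If $g\ge M$, then $V\le\delta$. Indeed, $|\theta'-c|\ge|\theta-c|$ then forces $|\theta'|\ge M$.
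- If $g<M+1$ and $c\neq0$, then $V\ge\delta'$. This follows from $|\theta'-c|\ge|c|-\theta'\cdot c/|c|$.

Write $G_s(\theta)=r\{c:g(\theta,c)<s\}$. Let $\varphi_0=\min_{[\delta',\delta]}\varphi>0$ and $\varphi_1=\max_{[0,1]}|\varphi|$. Splitting the integral in (5) at $g=M$ and $g=M+1$ gives
$$0\ge\varphi_0\big(G_{M+1}(\theta)-G_M(\theta)\big)-\varphi_1G_M(\theta).$$
Thus $G_M\ge\kappa\,G_{M+1}$, with $\kappa=\varphi_0/(\varphi_0+\varphi_1)>0$.

Let $e$ be a unit vector. Since $g$ is 1-Lipschitz in $\theta$, we have $G_{M+1}((j+1)e)\ge G_M(je)$. Also $G_M(0)=1$, so induction gives $G_M(je)\ge\kappa^j$ for all $j\ge0$. Finally, $g(je,c)\ge j-2|c|$, and hence
$$r\{|c|>(j-M)/2\}\ge\kappa^j\quad\text{for all }j .$$
This contradicts the finiteness of all exponential moments. ∎

The theorem covers any Gaussian posterior with bounded or Gaussian references, however they depend on the data. In particular, it covers $r=p$. For that choice the limiting coverage curve is sufficient by Corollary 2, yet for each finite $N$ an estimator singular to the posterior passes exactly.

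### 4.3 Dependence on the reference distribution

For finite $N$, sufficiency requires a finely tuned reference distribution in every model.

**Proposition 2.** Fix the model and $N$. The reference distributions for which some finite estimator passes contain an open dense set in the metric $\mathbb E_x\,\mathrm{TV}(r_x,r'_x)$.

**Proof.** Let $\Sigma(r)$ be the covariance matrix of $\big(\pi_{t^k}(\theta^*|x)\big)_{k=1}^N$. It is continuous in $r$. An equilibrium prize has $\pi_\psi(\theta^*|x)=\bar\psi$ almost surely. So Theorem 2 applies on the open set $\{\det\Sigma\ne0\}$.

By Lemma 1 and Fubini's theorem, some point $c_0$ has an atomless distance law under $p_x$ for almost every $x$. Let $r^0$ be uniform on a ball about $c_0$. As the ball shrinks, $\pi_{t^k}(\theta^*|x)\to Y^k$ almost surely, where $Y=F_p(\theta^*,c_0,x)$ is uniform. The covariance matrix of $(Y,\dots,Y^N)$ is nonsingular, so $\det\Sigma(r^0)\ne0$ for a small ball.

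For any $r$, the function $s\mapsto\det\Sigma((1-s)r+sr^0)$ is then a nonzero polynomial. It has finitely many zeros, which proves density. ∎

### 4.4 Inaccurate estimators with a diagonal curve

We finish with two limits on what Theorem 4 can be strengthened to say.

First, let $c=\mu(x)+\xi$ with independent noise $\xi$, as in the data-dependent example of L23. Let the estimator output $\mu(x)+\zeta$, where $\zeta$ is an independent draw from the unconditional law of $\theta^*-\mu(x)$. Then $\theta^*-c,\theta_1-c,\dots,\theta_N-c$ are exchangeable, so this estimator passes for every $N$. It is inaccurate unless $\theta^*-\mu(x)$ is independent of $x$. This is the familiar example of the prior (Modrák et al., 2023, Theorem 7) in shifted coordinates.

Second, the relation $\mathbb E[r/q]=1$ is the only restriction that a diagonal curve places on the density ratios, in the following sense.

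**Proposition 3.** Let $M\ge2$, and let $(a_i)$ and $(b_i)$ be probability vectors of length $M$ with $M\sum_ia_ib_i=1$. There are a model, a reference distribution and an estimator with a diagonal coverage curve such that, for each $x$, the laws $p_x$, $r_x$ and $q_x$ are mixtures of uniform laws on the same $M$ disjoint intervals, with weights $a_i$, $b_i$ and $1/M$ respectively.

**Proof.** Let $x$ be a uniformly random permutation of $\{1,\dots,M\}$, and place the $i$th interval at $[10^{x(i)},10^{x(i)}+1]$. A ball growing from a point of one interval covers that interval first. It then covers the others one at a time, in an order determined by their positions.

The points $\theta^*$ and $c$ share an interval with probability $\sum_ia_ib_i=1/M$. Otherwise, the interval of $\theta^*$ is equally likely to occupy each of the other $M-1$ positions. So its place $\ell$ in the order is uniform on $\{1,\dots,M\}$. Given $\ell$, the variable $f_q$ is uniform on $[(\ell-1)/M,\ell/M]$. ∎

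## 5 Conclusions

With finitely many posterior samples, the sufficiency of a single TARP plot is governed by a location game. An equilibrium for a strictly convex prize rules out all cancellation between data and between reference points. Without a nonconstant equilibrium prize, singular estimators pass. The second case is generic, and it includes all Gaussian models with Gaussian or bounded references.

With unlimited samples, a diagonal plot proves that the estimator is at least as close to the posterior in Kullback–Leibler divergence as the reference distribution. This favors drawing reference points from the best available competing estimator.

Two questions remain open. For $N\ge3$, Theorem 3 is exact, but we have no explicit way to check it when nonconstant equilibrium prizes exist and none is strictly convex. We have also not determined which reference distributions, beyond $r=p$ and those of Theorem 1, make the limiting curve sufficient.

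## 6 Broader Impact

These results should help practitioners state what a coverage plot establishes. They concern exact distributions and do not replace a power analysis. In particular, Theorem 4 reads the curve at small credibility levels, which can require very many samples in high dimension.
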